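\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\scl}{sc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact preconditioning by lifting: a majorization-minimization method\\ with a fixed linear rate for linear programs with an integer matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that linear programs with an integer constraint matrix $A$ can be preconditioned once for all right-hand sides $b$ and costs $c$, if variables may be added. From $A$ alone we compute, in polynomial time, a strongly convex piecewise quadratic function with condition number below $3$. The real vectors $b,c,b/\rho,c/\rho$ enter linearly into its linear term. A fixed linear image of its minimizer is exactly the primal-dual solution with Tikhonov regularization $\rho$, which is optimal for all small $\rho$. Infeasible data are replaced by the nearest feasible data. On this function the majorization-minimization iteration of Liu, Dai and Huang converges with ratio $3/4$, using one factorization and no step sizes. For normalized data, accuracy $\epsilon$ takes $7\ln(1/\epsilon)+\poly(L)$ iterations in exact arithmetic, where $L$ is the encoding length of $A$. No regularity of the solution is assumed. We also prove that every real strongly monotone linear complementarity problem with $n$ variables and condition number $\kappa$ has such an exact lifting in dimension $\poly(n,\log\kappa)$. The polynomials are large, and no practical efficiency is claimed.
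\end{abstract}

\section{Introduction}

We study the linear program
\begin{equation}\label{dual}
\min_y\ -b^Ty\quad\text{s.t.}\quad A^Ty\le c
\end{equation}
together with its standard-form counterpart
\begin{equation}\label{primal}
\min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0 .
\end{equation}
The $m\times n$ matrix $A$ has rank $m$. It is known in advance and may be preprocessed, while $b$ and $c$ are arbitrary real vectors.

Simplex and interior-point methods work with a matrix that changes at each iteration. Splitting methods such as \cite{LMYZ} keep one matrix throughout. So does the majorization-minimization (MM) method of Liu, Dai and Huang \cite{LDH}. It minimizes a smooth barrier augmented Lagrangian (SBAL) $L_B$, with multiplier estimate $x$, barrier parameter $\mu$ and penalty parameter $\rho$, by the iteration
\begin{equation}\label{mm}
AA^T(y_{k+1}-y_k)=-\nabla_yL_B(y_k,x;\mu,\rho).
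\end{equation}

For linear equations, one factorization removes the condition number altogether. It is natural to ask for the same with inequalities. Indeed, under a nondegeneracy assumption, \cite[Theorem 5.6]{LDH} states an $O(\ln^2(1/\epsilon))$ iteration bound whose displayed constant involves only the condition number of $AA^T$, and row operations make that number equal to $1$. However, the rate of \eqref{mm} is not controlled by this number. Example \ref{ex} gives $2\times4$ matrices on which the rate is arbitrarily slow after any row operations and column scalings. This leaves the question we answer here: can a preprocessing that adds polynomially many variables make the rate an absolute constant?

\subsection{Our contributions.}
The answer is yes for integer matrices, and hence for rational ones. We consider the functions
\begin{equation}\label{Phi}
\Phi(w;\xi)=\hf w^TQw+\hf\|\max\{w,0\}\|^2-w^TT\xi,\qquad Q=Q^T,\quad\|Q-I\|\le\tfrac18 .
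\end{equation}
They are $\frac78$-strongly convex in $w$ and have a $\frac{17}8$-Lipschitz gradient, so their condition number is below $3$. We call $(Q,T,R)$ a \emph{lifting} of a map $f$ if
\begin{equation}\label{lift}
f(\xi)=Rw^*(\xi)\quad\text{for all real }\xi,\qquad\text{where }w^*(\xi)=\argmin_w\Phi(w;\xi).
\end{equation}
Its \emph{dimension} is the order of $Q$. The data go in linearly, the answer comes out linearly, and the identity is exact. In particular, the dimension does not depend on an accuracy. We prove three results.

\begin{enumerate}
\item The solution of a feasible strictly convex quadratic program with integer matrices, as a function of its real linear term and right-hand side, has a lifting that can be computed in polynomial time (Theorem \ref{qp}). This includes the projection onto any polyhedron with an integer constraint matrix. It follows from a characterization of all maps that have rational liftings computable in polynomial time (Theorem \ref{char}).

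\item Let $H$ be any \emph{real} $n\times n$ matrix with $v^THv\ge\|v\|^2$ for all $v$ and $\|H\|\le\kappa$. The solution map of its linear complementarity problem has a lifting of dimension $\poly(n,\log\kappa)$ (Theorem \ref{real}). Thus a quadratic program over the nonnegative orthant with condition number $\kappa$ is an exact linear image of one with condition number below $8/7$, in dimension $\poly(n,\log\kappa)$.

\item For an integer $A$ of encoding length $L$, iteration \eqref{mm} applied to a lifting converges with ratio $3/4$ to the regularized primal-dual solution, for all $b,c$ and from every starting point (Theorem \ref{lp}). For normalized data it solves \eqref{dual}--\eqref{primal} to accuracy $\epsilon$ in $7\ln(1/\epsilon)+\poly(L)$ iterations (Theorem \ref{cx}). Degeneracy is allowed. If a problem is infeasible, the nearest feasible one is solved.
\end{enumerate}

These are structural results. The matrix $Q$ embeds known polynomial-time algorithms, and its order is a polynomial of high degree. The norms of $T$ and $R$ may be exponentially large. They enter the iteration count only through their logarithms, and we work in exact arithmetic.

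\subsection{Some related works.}
The linear rates known for standard first-order methods depend on the data. For restarted primal-dual methods they depend on a Hoffman constant that involves $A$, $b$ and $c$ \cite{AHLL}. Cole, Hertrich, Tao and V\'egh \cite{CHTV} obtain a bound that is polynomial in a circuit imbalance measure of $A$. Circuit imbalance can remain exponential after the best column scaling; see \cite{BV} for a natural example.

Every continuous piecewise affine map is a linear image of the solution of some convex parametric program \cite{HGL}. That construction depends on the number of pieces, which is exponential for our maps. A parametric quadratic program is also a fixed point of a small network of positive-part gates \cite{DBV}, but that network has no uniform contraction factor.

Exact computation with feedforward networks of such gates is studied in \cite{HS}. The closest result to Section 4.1 is \cite{VEF}, where polynomial-time optimization over a polytope with vertices of polynomial encoding length is expressed as a difference of two linear programs of polynomial size. We do not claim the general principle that Boolean algorithms yield exact piecewise linear representations on real inputs. To our knowledge, what is new is the representation by a single strongly convex problem with a constant condition number, and the theorem for real matrices.

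Several tools are adapted from earlier work. Diagonal rescaling of implicit networks appears in \cite{EG}, multiplication by folding in \cite{Ya}, and medians of shifted copies in \cite{LSYZ}. Locating a real point one dimension at a time goes back to \cite{Me}, and the use of lattice reduction for preserving signs to \cite{FT}. Section 4.2 follows the strategy of identifying one large variable per round, as in \cite{VY,DNV}.

\subsection{Organization and notations.}
Section 2 relates \eqref{Phi} to the SBAL function and develops the building blocks. Section 3 presents the method. The liftings are constructed in Section 4 and applied to linear programs in Section 5. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $v_+=\max\{v,0\}$ and $v_-=(-v)_+$. Scalar functions act on vectors componentwise. The vector of ones is $e$, and $e_i$ is a unit coordinate vector. The symbol $\poly$ stands for a fixed polynomial, which may differ between occurrences.

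\section{The lifted SBAL function and some preliminary results}

For $\mu\ge0$ let $z_\mu(v)=\hf(v+\sqrt{v^2+4\mu})$. Then
\begin{equation}\label{z}
z_\mu(v)-z_\mu(-v)=v,\qquad 0\le z_\mu(v)-v_+\le\sqrt\mu .
\end{equation}
By \cite[Lemma 2.1]{LDH}, the SBAL function has the gradient
\[
\nabla_yL_B(y,x;\mu,\rho)=Az_{\rho\mu}(\rho x-c+A^Ty)-\rho b .
\]
For $\mu=0$ this is the gradient of the classical augmented Lagrangian. We first show that preconditioning without new variables does not control the rate of \eqref{mm}.

\begin{example}\label{ex}
Let $a\ge1$ be an integer, and let $A$ arise from
\[
\begin{pmatrix}1&0&1&a\\0&1&1&a+1\end{pmatrix}
\]
by invertible row operations and positive column scalings. Write $[ij]$ for the minor in columns $i,j$. The identity $|[12][34]|=|[13][24]|/a$ is invariant under these operations. Row operations only change coordinates in \eqref{mm}, so we may assume $AA^T=I$. All minors are then at most $1$ in modulus. Hence one of the bases $B=\{1,2\}$ and $B=\{3,4\}$ satisfies
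\[
\sigma_{\min}(A_B)^2\le|\det A_B|\le a^{-1/2}.
\]
Let $x$ be the indicator vector of $B$, and put $b=Ax$ and $c=e-x$. Then $x$ and $y=0$ are nondegenerate, strictly complementary solutions. For $\mu=0$ and $\rho=1$, iteration \eqref{mm} near $0$ reads $y_{k+1}=(I-A_BA_B^T)y_k$. Its spectral radius is at least $1-a^{-1/2}$.
\end{example}

Now take $Q$ as in \eqref{Phi}, and consider the linear programming data
\[
\hat A=[\,Q^{1/2},\,-Q^{1/2},\,I\,],\qquad\hat b=T\xi,\qquad\hat c=0,
\]
with multiplier estimate $0$ and penalty parameter $1$. By \eqref{z}, their SBAL function satisfies
\begin{equation}\label{hat}
\nabla_wL_B(w,0;\mu,1)=Qw+z_\mu(w)-T\xi,\qquad\hat A\hat A^T=2Q+I .
\end{equation}
Thus $\Phi$ is the SBAL function of these data at $\mu=0$. We shall obtain liftings from the following model of computation.

\begin{defi}
A \emph{circuit} with input $\xi$ is a sequence of vector equations
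\begin{equation}\label{step}
u_j=\Big(M_{jj}u_j+\sum_{i<j}M_{ji}u_i+T_j\xi\Big)_+,\qquad\|M_{jj}\|\le2^{-7},\qquad j=1,\dots,J,
\end{equation}
with an output that is linear in $u=(u_1,\dots,u_J)$. Its \emph{dimension} is the length of $u$.
\end{defi}

Each equation has a unique solution, by the contraction principle. The output is positively homogeneous in $\xi$ and vanishes at $\xi=0$. Circuits can be composed and run side by side. With $M_{jj}=0$ they compute linear maps (since $a=a_+-a_-$), maxima, minima, absolute values and, by sorting, medians. They also compute
\[
\clip(a,\tau)=(a+\tau)_+-(a-\tau)_+-\tau ,
\]
which for $\tau\ge0$ is the point of $[-\tau,\tau]$ nearest to $a$.

In a minimization problem the later variables act back on the earlier ones. The next lemma cancels this effect exactly, by pairing each variable with a mirror image.

\begin{lem}\label{convex}
A map computed by a circuit of dimension $N$ has a lifting of dimension $2N$. If the coefficients of the circuit are at most $2^\nu$ in modulus, then $\|T\|,\|R\|\le2^{\poly(N,\nu)}$. If the circuit is rational, then the lifting is rational and computable in polynomial time.
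\end{lem}

\begin{proof}
Replace $u_j$ by $\lambda^ju_j$, where $\lambda\le1$ is a power of two. This multiplies $M_{ji}$ by $\lambda^{j-i}$. Take the largest $\lambda$ such that $\lambda$ times the Frobenius norm of the strictly lower block triangle is at most $2^{-7}$. The circuit becomes
\[
u=(Mu+T_0\xi)_+,\qquad f(\xi)=R_0u,\qquad\|M\|\le2^{-6}.
\]

For a scalar $a$, the function $p\mapsto\hf p^2+\hf p_+^2-ap$ has the minimizer $\hf a_+-a_-$ and the minimum $-\frac14a_+^2-\hf a_-^2$. The minima for $a$ and $-a$ add up to $-\frac34a^2$. Write $w=(w',w'')\in\R^{2N}$ and $Pw=w'-w''$. For all $a\in\R^N$ we obtain
\[
E(w,a):=\hf\|w\|^2+\hf\|w_+\|^2-a^TPw+\tfrac34\|a\|^2\ge0,
\]
with equality at $w=W(a):=(\hf a_+-a_-,\ \hf a_--a_+)$. The linear map $Uw=-\frac23(w'+2w'')$ satisfies $UW(a)=a_+$.

Consider the function $w\mapsto E(w,MUw+T_0\xi)$. Up to a term independent of $w$, it is $\Phi(w;\xi)$ with
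\[
Q=I-P^TMU-U^TM^TP+\tfrac32U^TM^TMU,\qquad T=(P-\tfrac32MU)^TT_0 .
\]
Since $\|P\|,\|U\|\le\frac32$, we have $\|Q-I\|\le\frac92\,2^{-6}+\frac{27}8\,2^{-12}<\frac18$.

Let $u$ solve the circuit, and put $a=Mu+T_0\xi$ and $w=W(a)$. Then $Uw=a_+=u$, so $MUw+T_0\xi=a$. Our nonnegative function therefore vanishes at $w$, and $w=w^*(\xi)$ by strong convexity. Set $R=R_0U$. The remaining claims follow from the formulas.
\end{proof}

These liftings can also be written as problems over the orthant. Substitute $\|w_+\|^2=\min_{s\ge0}\|w+s\|^2$ in \eqref{Phi} and eliminate $w$. Then $s=w^*(\xi)_-$ solves
\begin{equation}\label{orth}
\min_{s\ge0}\ \hf s^T\big(I-(Q+I)^{-1}\big)s+s^T(Q+I)^{-1}T\xi .
\end{equation}
The Hessian has its spectrum in $[\frac7{15},\frac9{17}]$, so its condition number is below $8/7$. The second half of $s$ is $a_+=u$, so $f(\xi)$ is a linear image of $s$.

The next circuit shrinks a number from scale $t$ to scale $r$. Its error is small relative to $r$, however small $r/t$ may be.

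\begin{lem}\label{scale}
There is a circuit $\scl_\ell(a,r,t)$ of dimension $O(\ell+1)$ such that, for $t>0$, $|a|\le t$ and $0\le r\le t$,
\[
|\scl_\ell(a,r,t)|\le r,\qquad|\scl_\ell(a,r,t)-ar/t|\le2^{-\ell}r,\qquad\scl_\ell(a,t,t)=a .
\]
\end{lem}

\begin{proof}
The function $\scl_0=\clip(a,r)$ has these properties. Define
\[
\scl_{\ell+1}(a,r,t)=\clip(a,\tau),\qquad\tau=r/2+\scl_\ell(|a|-t/2,\,r/2,\,t/2).
\]
By induction, $0\le\tau\le r$ and $|\tau-|a|r/t|\le2^{-\ell-1}r$, and $\tau=|a|$ if $r=t$. Since $|a|r/t\le|a|$, replacing $\tau$ by $\min\{|a|,\tau\}$ does not increase the error.
\end{proof}

For $t>0$, a \emph{word of level $t$} is a vector with entries in $\{0,t\}$, read as a string of bits. Given $t$, the operations $\min$, $\max$ and $\beta\mapsto t-\beta$ act as Boolean gates. A polynomial-time algorithm, on inputs of a given length, can be converted in polynomial time into a Boolean circuit \cite[Chapter 6]{AB}. Our circuits can therefore run such an algorithm on words.

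We encode a dyadic number as $\alpha=\sum_j2^j(\beta_j^+-\beta_j^-)/t$, with $\beta^\pm_j\in\{0,t\}$ and $j$ in a fixed range. A rational number is encoded by its numerator and its positive denominator. If $K$ is a fixed bound with $|a|\le Kt$, then
\begin{equation}\label{gate}
\alpha a=\sum_j2^j\big(\clip(a,K\beta_j^+)-\clip(a,K\beta_j^-)\big).
\end{equation}
A continuous map cannot always round correctly, but a majority of shifted copies can.

\begin{lem}\label{round}
There is a circuit of dimension $\poly(d,\ell)$, with input $(\xi,t)\in\R^d\times\R$ and $2d+1$ output vectors, that has the following property. If $t>0$ and $\|\xi\|_\infty\le t$, then at least $d+1$ outputs are words of level $t$, each encoding a dyadic vector $p$ with $\|p-\xi/t\|_\infty\le2^{-\ell}$.
\end{lem}

\begin{proof}
We describe the case $t=1$; in general all additive constants are multiplied by $t$. Let $\nu=\ell+2$, and let $\gamma$ be the largest power of two with $(2d+1)\gamma\le2^{-\nu}$. For copy $j\in\{0,\dots,2d\}$ and coordinate $i$, put $a_0=(\xi_i+1)/4+j\gamma\in[0,1)$ and
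\[
\beta_s=\min\{1,\,(1+(a_{s-1}-2^{-s})/\gamma)_+\},\qquad a_s=a_{s-1}-2^{-s}\beta_s,\qquad s=1,\dots,\nu .
\]
The $\beta_s$ are the binary digits of $a_0$ unless $a_0\in2^{-\nu}\Z+(-\gamma,0)$. Two different shifts differ by at least $\gamma$ and at most $2^{-\nu}-\gamma$. So each coordinate spoils at most one copy. In every unspoiled copy, $p_i=4\sum_s2^{-s}\beta_s-1$ has the required accuracy.
\end{proof}

We call the unspoiled copies \emph{good}. We shall run the same circuit on all copies and take componentwise medians. If all good copies return a value in some interval, then the median lies in that interval, whatever the other copies return.

Formula \eqref{gate} multiplies only by dyadic numbers. The weak feedback allowed in \eqref{step} supplies exact division.

\begin{lem}\label{feed}
Fix a positive integer $K$.

(1) Let $D$ be a fixed real $r\times k$ matrix with entries in $[-1,1]$. Let $\sigma<\ell$ be positive integers with $2^\sigma\ge2^9kr\ell$. There is a circuit of dimension $O(kr\ell)$ whose input is a vector $a\in\R^k$ and a word of level $t$ encoding a $k\times r$ matrix $E$ with entries in $2^{-\ell}\Z\cap(-2^{-\sigma},2^{-\sigma})$. It returns $v$ whenever
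\[
v=a+EDv,\qquad\|Dv\|_\infty\le Kt .
\]

(2) There is a rational circuit of polynomial size that returns $\Lambda a$ exactly, given a word of level $t$ encoding a rational matrix $\Lambda$ in a fixed format, and a vector $a$ with $\|a\|_\infty\le Kt$.
\end{lem}

\begin{proof}
(1) Expand every product $E_{ij}(Dv)_j$ by \eqref{gate}. This introduces at most $4kr\ell$ unknowns $((Dv)_j\pm K\beta)_+$, where $\beta$ is an entry of the word. The equation $v=a+EDv$ expresses $v$ linearly in these unknowns and the input. Each unknown occurs in one component of $v$, with a coefficient of modulus at most $2^{-\sigma}$.

Substitute this expression for $v$ into the definitions of the unknowns. We obtain one equation of the form \eqref{step}, whose feedback matrix has entries of modulus at most $2^{-\sigma}$. Its norm is at most $4kr\ell\,2^{-\sigma}\le2^{-7}$. The given $v$ yields a solution of this equation, and the solution is unique.

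(2) By \eqref{gate} it suffices to divide a scalar $a$ by an encoded integer $q$ with $1\le q<2^\nu$. Take $\sigma=\nu+14$ and $\ell=\nu+\sigma$. Compute words for the integers $g,h$ with $2^\ell=gq+h$ and $0\le h<q$. Then $v=a/q$ satisfies $v=2^{-\ell}ga+2^{-\ell}hv$, and (1) applies with $D=1$.
\end{proof}

\section{The lifted majorization-minimization method}

By \eqref{hat}, iteration \eqref{mm} for the lifted data takes the following form. The square root $Q^{1/2}$ is never needed, and there is no multiplier update.

\begin{alg}[Lifted MM method]\label{alg}\
\begin{description}
\item[Step 0.] Take a lifting $(Q,T,R)$ of $f$, and factorize $2Q+I$. Given $\xi$, choose any $w_0$ and any $\mu_0\ge0$. Set $k:=0$.
\item[Step 1.] Compute $w_{k+1}$ from
\[
(2Q+I)(w_{k+1}-w_k)=-\big(Qw_k+z_{\mu_k}(w_k)-T\xi\big).
\]
\item[Step 2.] Report $Rw_{k+1}$. Set $\mu_{k+1}=\mu_k/4$ and $k:=k+1$, and return to Step 1.
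\end{description}
\end{alg}

\begin{thm}\label{rate}
If the lifting has dimension $N$, then for all $k\ge0$,
\[
\|Rw_k-f(\xi)\|\le(3/4)^k\,\|R\|\,\big(\|w_0\|+\tfrac87\|T\xi\|+2\sqrt{N\mu_0}\big).
\]
\end{thm}

\begin{proof}
Step 1 can be written as
\[
w_{k+1}=(2Q+I)^{-1}\big(Qw_k+\min\{w_k,0\}+T\xi-\delta_k\big),\qquad\delta_k=z_{\mu_k}(w_k)-(w_k)_+ .
\]
By \eqref{z}, $\|\delta_k\|\le2^{-k}\sqrt{N\mu_0}$. The point $w^*=w^*(\xi)$ is a fixed point of the same map with $\delta_k=0$. We have $\|(2Q+I)^{-1}Q\|\le\frac9{26}$ and $\|(2Q+I)^{-1}\|\le\frac4{11}$, and these numbers add up to less than $\frac34$. Hence
\[
\|w_{k+1}-w^*\|\le\tfrac34\|w_k-w^*\|+\tfrac4{11}2^{-k}\sqrt{N\mu_0}.
\]
Summing the geometric series gives $\|w_k-w^*\|\le(3/4)^k(\|w_0-w^*\|+\frac{16}{11}\sqrt{N\mu_0})$. Finally, multiplying $Qw^*+w^*_+=T\xi$ by $w^*$ gives $\|w^*\|\le\frac87\|T\xi\|$.
\end{proof}

\section{Existence of the liftings}

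We use three classical facts.
\begin{description}
\item[(F1)] A convex quadratic program with rational data can be solved exactly in polynomial time \cite{KTK}.
\item[(F2)] For a lattice of rank at most $d$ with a rational Gram matrix, the LLL algorithm finds in polynomial time a basis with the following property. If the lattice contains $j$ independent vectors of norm at most $\nu$, then the first $j$ basis vectors have norm at most $2^{(d-1)/2}\nu$ \cite[(1.12), (1.26)]{LLL}.
\item[(F3)] For a rational subspace $F\subseteq\R^d$, the Hermite normal form basis of $F^\perp\cap\Z^d$ depends only on $F$ and is computable in polynomial time \cite[Chapters 4 and 5]{Sch}.
\end{description}

\subsection{Rational matrices.}

\begin{defi}
Consider a family of maps $f:\R^d\to\R^{d'}$, each given by a description of length $L$ that specifies $d,d'\le\poly(L)$. The family is \emph{tractable} if the following hold.
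\begin{description}
\item[(T1)] Each $f$ is continuous.
\item[(T2)] For each $\xi\in\R^d$ there is a rational matrix $\Lambda$ of encoding length at most $\poly(L)$ with $f(\xi)=\Lambda\xi$.
\item[(T3)] From the description and a rational $\xi$, one can compute $f(\xi)$ in polynomial time.
\end{description}
\end{defi}

A composition of a bounded number of tractable families is tractable.

Fix $f$ in a tractable family. Choose an integer $\Theta=2^{\poly(L)}$ such that the difference of any two rows of matrices allowed in (T2) is a multiple of an integer vector of norm at most $\Theta$. The hyperplanes $h^\perp$ with $h\in\Z^d$ and $0<\|h\|\le\Theta$ cut $\R^d$ into open cells. At each point of a cell, distinct candidate rows take distinct values. By continuity and connectedness, $f$ agrees with one linear map on the closure of the cell.

Let $\mathcal C(\xi)$ be the set of all $v$ such that, for each of these $h$, either $h^Tv=0$ or $(h^Tv)(h^T\xi)>0$. It lies in every closed cell that contains $\xi$. Hence
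\begin{equation}\label{lin}
f\text{ agrees with a linear map on }\mathcal C(\xi).
\end{equation}

We shall move $\xi$ to the origin in $d$ stages and record the change of $f$ in each. Stage $k$ leaves a point that is either zero or, relative to its norm, far from every $k$-dimensional intersection of the hyperplanes. Put $\Theta_k=8^{d(d-k)}\Theta$ for $0\le k\le d$, and define
\[
G=(d\Theta_0)^d,\qquad\eta_0=\frac1{2G},\qquad\varepsilon_k=\frac{\eta_{k-1}}{8\Theta_0},\qquad\eta_k=\frac{\varepsilon_k}{4dG}\qquad(1\le k\le d).
\]
All these numbers have polynomial length. If the rows of $B$ are independent integer vectors of norm at most $\Theta_0$, then $\det BB^T\ge1$ and $\|B\|\le\sqrt d\,\Theta_0$. Thus $\sigma_{\min}(B)\ge(\sqrt d\,\Theta_0)^{1-d}$, and
\begin{equation}\label{dist}
\dist(v,\ker B)\le G\|Bv\|_\infty\quad\text{for all }v .
\end{equation}
Let
\[
V_k(\xi)=\operatorname{span}\{h\in\Z^d:\ \|h\|\le\Theta_k,\ |h^T\xi|\le\eta_k\|\xi\|_\infty\}.
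\]
We call $\xi$ \emph{$k$-separated} if $\xi=0$ or $\dim V_k(\xi)<d-k$. By \eqref{dist}, every point is $0$-separated. Only the origin is $d$-separated.

\begin{lem}\label{stage}
For $1\le k\le d$, one can construct in polynomial time a rational circuit that maps every $(k-1)$-separated $\xi$ to a pair $(\xi',\,f(\xi)-f(\xi'))$, where $\xi'$ is $k$-separated.
\end{lem}

\begin{proof}
Every circuit is correct at $\xi=0$. So let $t=\|\xi\|_\infty>0$, $\hat\xi=\xi/t$ and $\varepsilon=\varepsilon_k$. Let $\ell$ be the least integer with $d2^{-\ell}\le\varepsilon$.

\emph{(a) There is at most one nearby subspace.} For a $k$-dimensional rational subspace $F$, apply a fixed deterministic LLL algorithm to the basis in (F3). Call $F$ \emph{admissible} if all resulting vectors have norm at most $2^d\Theta_k$. This property depends only on $F$ and is decidable in polynomial time. By (F2), it holds whenever $F^\perp$ is spanned by integer vectors of norm at most $\Theta_k$.

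Call $F$ \emph{near} if it is admissible and $\dist(\hat\xi,F)\le3\varepsilon$. The reduced basis vectors $h$ of $F^\perp\cap\Z^d$ then satisfy $\|h\|\le\Theta_{k-1}$ and $|h^T\hat\xi|\le3\varepsilon\Theta_0\le\eta_{k-1}$. Since $\dim V_{k-1}(\xi)\le d-k$, we get
\begin{equation}\label{uniq}
F^\perp=V_{k-1}(\xi).
\end{equation}
So at most one subspace is near.

Suppose that $F$ is near, and let $h\in\Z^d\setminus F^\perp$ with $\|h\|\le\Theta_{k-1}$. By \eqref{uniq}, $|h^T\hat\xi|>\eta_{k-1}$. As $4\varepsilon\Theta_0=\eta_{k-1}/2$,
\begin{equation}\label{sign}
\|v-\hat\xi\|\le4\varepsilon\quad\Longrightarrow\quad(h^Tv)(h^T\xi)>0\ \text{ and }\ |h^Tv|>\eta_{k-1}/2 .
\end{equation}

\emph{(b) Definition of $\xi'$.} If no subspace is near, let $\xi'=\xi$. Otherwise let $\Pi$ be the orthogonal projector onto the near subspace $F$, and put
\begin{equation}\label{new}
\zeta=\xi-\Pi\xi,\qquad r=\min\{t,\ d\|\zeta\|_\infty/\varepsilon\},\qquad\xi'=\zeta+\Pi\scl_\ell(\xi,r,t).
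\end{equation}
Then $\xi-\xi'\in F$. By Lemma \ref{scale}, $\xi'=\xi$ if $r=t$, and $\xi'=0$ if $r=0$. If $r<t$, then $\|\zeta\|_\infty=\varepsilon r/d$, so $\|\zeta\|\le\varepsilon r$ and $\dist(\hat\xi,F)\le\varepsilon$. For $0<r<t$ it follows that
\begin{equation}\label{dir}
\|\xi'/r-\hat\xi\|\le\|\zeta\|/r+\|\scl_\ell(\xi,r,t)/r-\hat\xi\|+\|\zeta\|/t\le3\varepsilon .
\end{equation}
For $h\in F^\perp$ we have $h^T\xi'=h^T\xi$. Together with \eqref{sign} and \eqref{dir}, this shows that
\begin{equation}\label{cone}
\mathcal C(\xi)\text{ contains }\xi,\ \xi'\text{ and every }v\in F\text{ with }\|v-\hat\xi\|\le4\varepsilon .
\end{equation}

\emph{(c) The point $\xi'$ is $k$-separated.} Suppose not. Then $\xi'\ne0$, and we can choose $d-k$ independent vectors among the generators of $V_k(\xi')$. Their orthogonal complement $F'$ is admissible, and \eqref{dist} gives
\begin{equation}\label{close}
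\dist(\xi',F')\le\varepsilon\|\xi'\|_\infty/(4d).
\end{equation}
Assume first that no subspace is near, or that $r=t$. Then $\xi'=\xi$, so $F'$ is near by \eqref{close}. Hence $F'=F$, and \eqref{close} gives $r\le t/4$. This is a contradiction.

There remains the case $0<r<t$. By \eqref{dir}, $\|\xi'\|_\infty\le2r$. Each chosen generator therefore has $|h^T\xi'|/r\le2\eta_k<\eta_{k-1}/2$, and so lies in $F^\perp$ by \eqref{sign}. Thus $F'=F$. Now \eqref{close} gives $\|\zeta\|\le\varepsilon r/(2d)$, which contradicts $\|\zeta\|_\infty=\varepsilon r/d$.

\emph{(d) The circuit.} Apply Lemma \ref{round}. A good copy holds a rational $p$ with $\|p-\hat\xi\|\le\varepsilon$. Run the following polynomial-time algorithm on its word. Reduce the lattice $\Z^d$ with respect to the norm
\[
\|h\|_*=\big(\|h\|^2+(h^Tp/\varepsilon)^2\big)^{1/2},
\]
and let $F_p$ be the orthogonal complement of the first $d-k$ basis vectors. Accept if $F_p$ is admissible and $\dist(p,F_p)\le2\varepsilon$. On acceptance, output the projector $\Pi$ onto $F_p$ and the matrix $\Lambda$ with columns
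\[
\Lambda e_i=\big(f(\Pi p+\varepsilon\Pi e_i)-f(\Pi p)\big)/\varepsilon .
\]
On rejection, output $\Pi=0$ and $\Lambda=0$. The copy then evaluates \eqref{new} and $\Lambda(\xi-\xi')$, by Lemma \ref{scale} and Lemma \ref{feed}(2) with $K=3$.

If a good copy accepts, then $F_p$ is near, so the copy computes the point $\xi'$ of (b). The points at which $f$ was evaluated lie in $F$, within $4\varepsilon$ of $\hat\xi$. By \eqref{lin} and \eqref{cone}, $\Lambda$ agrees on $F$ with the linear map in \eqref{lin}. Therefore $\Lambda(\xi-\xi')=f(\xi)-f(\xi')$.

If a good copy rejects, it returns $(\xi,0)$. This is correct unless a near subspace $F$ exists and $r<t$. We show that the copy accepts in that case. We have $\dist(p,F)\le2\varepsilon$, so $F^\perp$ contains $d-k$ independent integer vectors with $\|h\|_*\le\sqrt5\,2^d\Theta_k$. By (F2), the first $d-k$ reduced vectors have $\|h\|_*\le8^d\Theta_k=\Theta_{k-1}$. They thus satisfy $\|h\|\le\Theta_{k-1}$ and $|h^T\hat\xi|\le2\varepsilon\Theta_{k-1}\le\eta_{k-1}$. By \eqref{uniq} they span $F^\perp$. Hence $F_p=F$, and the copy accepts.

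All good copies thus return the same pair $(\xi',f(\xi)-f(\xi'))$, and so does the median.
\end{proof}

\begin{thm}\label{char}
A family of maps has rational liftings computable in polynomial time if and only if it is tractable.
\end{thm}

\begin{proof}
Let the family be tractable. Compose the circuits of Lemma \ref{stage} for $k=1,\dots,d$. They produce points $\xi_0=\xi,\xi_1,\dots,\xi_d=0$ and the differences $f(\xi_{k-1})-f(\xi_k)$. Since $f(0)=0$, these differences add up to $f(\xi)$. Apply Lemma \ref{convex}.

Conversely, $w^*(\xi)$ is Lipschitz in $\xi$ by strong convexity, which gives (T1). It equals $(Q+D)^{-1}T\xi$ for some diagonal $0/1$ matrix $D$, which gives (T2). Writing $\|w_+\|^2=\min_{s\ge0}\|w+s\|^2$ and using (F1) gives (T3).
\end{proof}

\begin{thm}\label{qp}
Let $H$ be a symmetric positive definite integer matrix, and let $C$ be an integer matrix. From $H$ and $C$ one can compute in polynomial time a rational lifting such that
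\[
Rw^*(g,h)=\argmin\{\hf v^THv-g^Tv:\ Cv\le h\}
\]
for all real $g$ and $h$ for which the constraints are feasible.
\end{thm}

\begin{proof}
The feasible right-hand sides form the cone $\mathcal D$ generated by the columns of $[C,-C,I]$. For a set $J$ of independent rows of $C$, the system
\[
Hv+C_J^T\lambda=g,\qquad C_Jv=h_J
\]
determines $(v,\lambda)$ as a linear function of $(g,h)$, with rational coefficients of polynomial length. The set of $(g,h)$ for which $\lambda\ge0$ and $Cv\le h$ is closed, and on this set $v$ is the minimizer. By the optimality conditions and Carath\'eodory's theorem, these finitely many sets cover all $(g,h)$ with $h\in\mathcal D$. So (T1) and (T2) hold on this domain, and (T3) holds by (F1).

Taking $H=I$ and $h=0$ shows that projections onto cones given by integer inequalities are tractable. The projections onto a cone and its polar add up to the identity. Hence projections onto cones given by integer generators are tractable too. Replace $h$ by its projection onto $\mathcal D$. This extends the solution map to a tractable map on the whole space, and Theorem \ref{char} applies.
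\end{proof}

\subsection{Real matrices.}
Lattice reduction does not apply to an arbitrary real matrix. For strongly monotone problems we can instead separate the scales of the solution itself.

\begin{thm}\label{real}
Let $H\in\R^{n\times n}$ satisfy $v^THv\ge\|v\|^2$ for all $v$, and let $\|H\|\le\kappa$. Let $x^*(q)$ be the solution of
\[
x\ge0,\qquad Hx-q\ge0,\qquad x^T(Hx-q)=0 .
\]
Then $q\mapsto x^*(q)$ has a lifting of dimension $\poly(n,\log\kappa)$ with $\|T\|,\|R\|\le2^{\poly(n,\log\kappa)}$.
\end{thm}

\begin{proof}
The solution exists and is unique \cite[Section 3.1]{CPS}. For the solutions $x,x'$ belonging to $q,q'$, complementarity gives $(x-x')^TH(x-x')\le(x-x')^T(q-q')$. So $x^*(\cdot)$ is $1$-Lipschitz. It is also positively homogeneous.

Let $K$ be the least power of two with $K\ge12n\kappa^2$. Let $\ell$ be a sufficiently large absolute multiple of $\log_2K$. Write
\[
H=\tilde H+2^{-\ell}D_0,
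\]
where $\tilde H$ has entries in $2^{-\ell}\Z$ and $D_0$ has entries in $[-1,1]$. Then $\|H-\tilde H\|\le n2^{-\ell}\le\hf$.

\emph{(a) The scale of the error.} Write $x^*=x^*(q)$ and $s^*=Hx^*-q$. For any $x\in\R^n$ put
\[
s=Hx-q,\qquad\delta=\min\{x,s\},\qquad t=K\|\delta\|_\infty,\qquad\Delta=x^*-x .
\]
The vectors $x-\delta$ and $s-\delta$ are nonnegative and complementary. Hence $x-\delta=x^*(q+\delta-H\delta)$, and $\|\Delta\|\le3\kappa\|\delta\|$. Also $\|\delta\|_\infty\le\kappa\|\Delta\|$, because $\min\{x^*,s^*\}=0$. Therefore
\begin{equation}\label{err}
\|\Delta\|\le t/4,\qquad\|H\Delta\|\le t/4,\qquad t\le K^2\|\Delta\|_\infty .
\end{equation}
Put $\bar x=\min\{x,te\}$ and $\bar s=\min\{s,te\}$. Their entries lie in $[-t/4,t]$. The two operations below add to $x$ the output of a circuit with input $(\bar x,\bar s,t)$. If $t=0$, then $x=x^*$ and this input is zero, so $x$ is unchanged. Assume now that $t>0$.

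\emph{(b) Refinement.} We construct $x'$ with
\begin{equation}\label{ref}
\|x'-x^*\|_\infty\le K^{-3}\|x-x^*\|_\infty .
\end{equation}
By \eqref{err}, either $\bar x_i+\Delta_i=x_i^*$, or both numbers are positive. The same holds for $\bar s_i+(H\Delta)_i$ and $s_i^*$. So $\min\{\bar x+\Delta,\bar s+H\Delta\}=0$, which means
\[
\Delta/t=x^*\big(H\bar x/t-\bar s/t\big)-\bar x/t .
\]
Let $\tilde x(\cdot)$ be the solution map for $\tilde H$. At a rational $g$ it is computable in polynomial time by (F1), since $\tilde x(g)$ minimizes $x^T(\tilde Hx-g)$ subject to $x\ge0$ and $\tilde Hx\ge g$. Moreover $\|\tilde x(g)\|\le2\|g\|$ and $\tilde x(g)=x^*(g+(H-\tilde H)\tilde x(g))$. Thus
\[
\|\tilde x(g)-x^*(g)\|\le2n2^{-\ell}\|g\| .
\]
Apply Lemma \ref{round} to $(\bar x,\bar s)$. A good copy holds $(p,p')$ within $2^{-\ell}$ of $(\bar x,\bar s)/t$ in each coordinate. It computes a word for $\tilde x(\tilde Hp-p')-p$, rounded to $2^{-\ell}\Z^n$. By the preceding estimates, this vector differs from $\Delta/t$ by $O(n^2\kappa2^{-\ell})\le K^{-5}$. The vector times $t$ is a linear function of the word. Add the median of these products to $x$. The remaining error is at most $K^{-5}t$ in each coordinate, and \eqref{err} gives \eqref{ref}.

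\emph{(c) Exact solution on the large coordinates.} Let $\theta$ be the largest entry of $x^*$ that is smaller than $t$, and let $\theta=0$ if there is none. We construct $x'$ with
\begin{equation}\label{snap}
\|x'-x^*\|_\infty\le K\theta .
\end{equation}
A good copy holds $p$ with $\|p-\bar x/t\|_\infty\le\frac18$, and it forms $S=\{i:p_i\ge\hf\}$. For $i\in S$ we have $x_i\ge3t/8$. By \eqref{err} this gives $x_i^*>0$, hence $s_i^*=0$ and $\bar s_i=s_i$. For $i\notin S$ we have $\bar x_i=x_i<5t/8$, hence $x_i^*\le\theta$.

Let $x^S$ be the vector supported on $S$ with $(Hx^S-q)_S=0$. The difference $u=x^S-x^*$ has $(Hu)_S=0$, and $|u_i|\le\theta$ for $i\notin S$. So
\[
\|u\|^2\le u^THu\le\sqrt n\,\theta\,\kappa\|u\| ,
\]
and $x^S$ satisfies \eqref{snap}. Different good copies may choose different sets $S$, but the bound passes to the median. It remains to compute $x^S-x$ exactly.

Let $I_S$ be the diagonal indicator matrix of $S$. Then $x^S-x=v-(I-I_S)\bar x$, where $v$ is supported on $S$ and
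\[
I_SHv=a:=I_S\big(H(I-I_S)\bar x-\bar s\big).
\]
Here $\|v\|\le\|a\|\le2\kappa\sqrt n\,t$. The vector $a$ is computed by \eqref{gate} and the fixed linear map $H$. Let $C$ be the matrix supported on $S\times S$ that arises by rounding $(\tilde H_{SS})^{-1}$ to multiples of $2^{-\ell}$. Since $Ca=CHv$ and $I_Sv=v$,
\[
v=Ca+EDv,\qquad E=\big[\,I_S-C\tilde HI_S,\ \ -2^{-\ell}C\,\big],\qquad D=\begin{pmatrix}I\\D_0\end{pmatrix}.
\]
Words for $C$ and $E$ are computable from $S$ in polynomial time. We have $\|\tilde H\|\le2\kappa$ and $\|(\tilde H_{SS})^{-1}\|\le2$. Hence the entries of $E$ are multiples of $2^{-2\ell}$ of modulus less than $K2^{-\ell}$. Also $\|Dv\|_\infty\le\sqrt n\|v\|\le Kt$. By the choice of $\ell$, $2^\ell/K\ge2^{11}n^2\ell$. So Lemma \ref{feed}(1), with $2\ell$ digits and $2^\sigma=2^\ell/K$, returns $v$ exactly.

\emph{(d) Termination.} Start from $x=0$. A round applies (c) and then (b), with $t$ recomputed before each. By \eqref{snap}, \eqref{ref} and \eqref{err}, a round that starts with $t>0$ ends with the scale
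\[
t_{\rm new}\le K^2K^{-3}K\theta=\theta<t .
\]
Thus either $t_{\rm new}=0$, or the set $\{i:x_i^*\ge t\}$ gains an element. After $n+1$ rounds we have $t=0$, that is, $x=x^*$. The whole circuit has dimension $\poly(n,\log\kappa)$, and its coefficients are at most $2^{\poly(n,\log\kappa)}$ in modulus. Apply Lemma \ref{convex}.
\end{proof}

For symmetric $H$, the vector $x^*(q)$ minimizes $\hf x^THx-q^Tx$ over $x\ge0$. Theorem \ref{real} and \eqref{orth} then give the reduction of the condition number from $\kappa$ to $8/7$ announced in the introduction.

\section{Convergence rates and the complexity for linear programs}

Let $A$ be an integer matrix of rank $m$ and encoding length $L$. We do not assume that \eqref{dual} or \eqref{primal} is feasible. Let $b^\circ$ and $c^\circ$ be the projections of $b$ and $c$ onto the cones
\[
\{Ax:\ x\ge0\}\qquad\text{and}\qquad\{A^Ty+s:\ y\in\R^m,\ s\ge0\},
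\]
respectively. Thus $b^\circ=b$ exactly when \eqref{primal} is feasible, and $c^\circ=c$ exactly when \eqref{dual} is feasible. The programs with data $(b^\circ,c^\circ)$ are both feasible, so they have optimal solutions $x^*$ and $y^*$ of least norm.

These solutions are in general discontinuous in $(b,c)$, so they cannot have a lifting themselves. We use the regularized solutions
\begin{align*}
x_\rho&=\argmin\{(c^\circ)^Tx+\tfrac\rho2\|x\|^2:\ Ax=b^\circ,\ x\ge0\},\\
y_\rho&=\argmin\{-(b^\circ)^Ty+\tfrac\rho2\|y\|^2:\ A^Ty\le c^\circ\}.
\end{align*}

\begin{thm}\label{lp}
From $A$ alone, one can compute in polynomial time a rational lifting and a number $1\le\Gamma\le2^{\poly(L)}$ with the following properties. Let $b,c$ be real and $0<\rho\le1$. Run Algorithm \ref{alg} with $\xi=(b,c,b/\rho,c/\rho)$, and write $(x_k,y_k)=Rw_k$.

(1) We have $Rw^*(\xi)=(x_\rho,y_\rho)$ and
\[
\|(x_k,y_k)-(x_\rho,y_\rho)\|\le\Gamma\,(3/4)^k\big(\|w_0\|+\|(b,c)\|/\rho+\sqrt{\mu_0}\big).
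\]

(2) The limit has the least possible constraint violations:
\[
x_\rho\ge0,\qquad Ax_\rho-b=b^\circ-b,\qquad(A^Ty_\rho-c)_+=c^\circ-c .
\]

(3) Its duality gap satisfies $0\le(c^\circ)^Tx_\rho-(b^\circ)^Ty_\rho\le\rho\,\Gamma\|(b,c)\|^2$. Moreover, there is $\bar\rho>0$, depending on $A,b,c$, such that $(x_\rho,y_\rho)=(x^*,y^*)$ for all $\rho\le\bar\rho$.
\end{thm}

\begin{proof}
Define $f(b,c,b',c')$ as the following pair. Its first member is the projection of $-(c')^\circ$ onto $\{x\ge0:Ax=b^\circ\}$. Its second member is the projection of $(b')^\circ$ onto $\{y:A^Ty\le c^\circ\}$. By the proof of Theorem \ref{qp}, $f$ is a composition of a bounded number of tractable maps. Theorem \ref{char} gives a lifting, say of dimension $N$. Choose $\Gamma=2^{\poly(L)}$ at least as large as
\[
1,\qquad2\|R\|\|T\|,\qquad2\|R\|\sqrt N,\qquad\max_B\|A_B^{-1}\|^2,
\]
where $B$ runs over the bases of $A$. Cramer's rule gives an explicit bound for the last quantity.

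(1) Projections onto cones are positively homogeneous, so $f(\xi)=(x_\rho,y_\rho)$. Since $\|\xi\|\le\sqrt2\,\|(b,c)\|/\rho$, the estimate follows from Theorem \ref{rate}.

(2) Only the last identity needs proof. The vector $c-c^\circ$ lies in the polar of the second cone, so $c^\circ\ge c$. Hence $0\le(A^Ty_\rho-c)_+\le c^\circ-c$. The vector $c+(A^Ty_\rho-c)_+$ belongs to the second cone and is at least as close to $c$ as $c^\circ$ is. So it equals $c^\circ$.

(3) The gap is nonnegative by weak duality. Comparing $x_\rho$ with $x^*$ and $y_\rho$ with $y^*$, and using strong duality, bounds it by $\frac\rho2(\|x^*\|^2+\|y^*\|^2)$. For an optimal basis $B$ we have $\|x^*\|\le\|A_B^{-1}\|\|b^\circ\|$ and $\|y^*\|\le\|A_B^{-1}\|\|c^\circ\|$. Also $\|b^\circ\|\le\|b\|$ and $\|c^\circ\|\le\|c\|$. This proves the bound. The last statement is the exact regularization theorem of \cite{MM}: for a solvable linear program, adding $\frac\rho2\|\cdot\|^2$ to the objective yields the optimal solution of least norm for all sufficiently small $\rho>0$.
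\end{proof}

\begin{thm}\label{cx}
In the setting of Theorem \ref{lp}, let $\|(b,c)\|\le1$, $\|w_0\|\le1$, $\mu_0\le1$ and $0<\epsilon\le1$. Choose $\rho=\epsilon/\Gamma$. Then for every
\[
k\ge7\ln(1/\epsilon)+7\ln\Gamma+4,
\]
the pair $(x_k,y_k)$ is within distance $\epsilon$ of a primal-dual feasible pair for the data $(b^\circ,c^\circ)$ whose duality gap is at most $\epsilon$. Here $\ln\Gamma\le\poly(L)$, and each iteration takes $\poly(L)$ arithmetic operations and square roots. If \eqref{dual} and \eqref{primal} are feasible, then $(b^\circ,c^\circ)=(b,c)$.
\end{thm}

\begin{proof}
By Theorem \ref{lp}(3), the feasible pair $(x_\rho,y_\rho)$ has gap at most $\epsilon$. By Theorem \ref{lp}(1), its distance from $(x_k,y_k)$ is at most $3\Gamma^2(3/4)^k/\epsilon$. This is at most $\epsilon$ for the stated $k$, because $2/\ln(4/3)<7$ and $\ln3/\ln(4/3)<4$. After the factorization, an iteration takes $O(N^2)$ operations, apart from forming the output, and $N\le\poly(L)$.
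\end{proof}

\section{Conclusion}

Row operations and column scalings cannot give the fixed-matrix MM iteration a uniform rate, but polynomially many additional variables can. For an integer constraint matrix, a single function with condition number below $3$ represents the regularized solutions for all real $b$ and $c$, exactly and through fixed linear maps. The matrix then affects only the dimension and an additive term in the iteration count. The same holds for real strongly monotone complementarity problems, with $\log\kappa$ in place of the encoding length.

Two questions remain. The first is how small a lifting can be, since ours are too large for computation. The second is whether Theorem \ref{qp} has an analogue for general real constraint matrices, whose multipliers need not depend continuously on the data. Theorem \ref{real} does not cover that case.

\end{document}
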